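\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Short Proof of the Approximation Guarantees for Two-Stage Robust Optimization with Equalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-stage robust optimization problems whose second-stage variables must solve a system of non-linear equations. Kuryatnikova, Ghaddar and Molzahn approximate such problems using piecewise affine decision rules, and their main theorem gives three guarantees for the resulting algorithm. Their proof combines the implicit function theorem, a covering result for local decision rules, and control of the Taylor error. We prove the guarantees without these tools. One follows from the triangle inequality, one is the classical sampling bound, and one follows from a single finite subcover. The argument also strengthens the theorem: the inequality constraints need no tolerance, and the subsets of controls need not be small. Quadratic examples show that the constant in the first guarantee is sharp and that the conventions implicit in the other two are necessary.
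\end{abstract}

\section{Introduction}\label{sec:intro}

The operator of a power, gas or water network often has to fix some controls before demand and supply are known. The state of the network is then determined by physical laws, which form a system of non-linear equations. A control is robust if, in every scenario, this system has a solution within the operating limits. Finding the cheapest robust control is a problem of two-stage adjustable robust optimization (ARO)~\cite{BenTal}, in which the second-stage decision rule is given only implicitly.

Kuryatnikova, Ghaddar and Molzahn~\cite{KGM} cover the uncertainty set by finitely many pieces and replace the implicit rule on each piece by a first-order Taylor polynomial. They optimize over the resulting approximation and test the best control on one scenario from each piece. Their main theorem \cite[Theorem~2]{KGM} makes three claims about this algorithm:
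\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For each $\delta>0$ there is $\eps>0$ with the following property. If the pieces and the selected subset of controls lie in balls of radius $\eps$, then the returned control satisfies the equalities, and the inequalities up to $\delta$, outside a set of scenarios containing no ball of radius larger than $2\eps$.
\item With enough random test scenarios, a control that is infeasible on a set of large measure is unlikely to pass the test.
\item For suitable inputs, the algorithm returns a best control among those that are robust with margin $\delta$ and have non-singular states.
\end{enumerate}

\subsection{Contribution}\label{subsec:contr}

We give a short, self-contained proof of all three claims. The simplification is in (a) and (c). Our proof of (b) is the same one-line computation as in~\cite{KGM}.

\medskip\noindent
\textbf{Feasibility from the final check.} The proof of (a) in~\cite{KGM} starts at the expansion points. It builds implicit rules there, carries them over to the returned control, and compares them with their Taylor polynomials. However, the algorithm ends by verifying that the returned control is exactly feasible at one point of each piece. Claim (a) follows from this fact alone, for every $\eps$, with no tolerance $\delta$ and no condition on the subset of controls.

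\medskip\noindent
\textbf{Optimality without error estimates.} The proof of (c) in~\cite{KGM} covers the uncertainty set by neighborhoods on which implicit rules exist, finds a common neighborhood of the control, and shrinks all these sets until the Taylor errors fall below the margin. We take as pieces the sets on which the approximated constraints hold. The margin makes each such set a neighborhood of its expansion point, so finitely many of them suffice. No implicit rule is constructed, and there is no error to estimate.

\subsection{Existing proof approaches}\label{subsec:literature}

The only earlier proof of the theorem that we know is the one in~\cite{KGM}, and the algorithm and the form of the guarantees are due to that paper. The geometric observation behind (a) also appears there, in \cite[Corollary~1(a)]{KGM}, where it is applied to the equalities at the expansion point. We apply it to all constraints at the returned control. Judging a finite set of test scenarios by its mesh size is standard in semi-infinite programming; see, e.g.,~\cite{Still}. The sample size in (b) is the classical bound from randomized robustness analysis~\cite{KT,TBD}.

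The compactness argument for (c) follows a pattern known from finite adaptability~\cite{BC}. Its closest relative is the proof of \cite[Theorem~2.1]{KMM}, which assumes that each scenario has a constant second-stage decision that stays feasible nearby, and then passes to a finite subcover. Convergence for strictly feasible convex problems is shown in~\cite{RWH}. A finite subcover is also used in \cite[Corollary~1(b)]{KGM}, for the domains of the implicit rules. What we add is the observation that these elementary arguments, applied directly to the sets that the algorithm works with, prove the whole theorem.

Section~\ref{sec:problem} states the problem and the assumptions. Section~\ref{sec:Eq} recalls the algorithm and proves the theorem. Section~\ref{sec:examples} contains examples, on which the proof does not depend, and Section~\ref{sec:concl} concludes.

\section{Problem formulation and assumptions}\label{sec:problem}

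Throughout, $[n]=\{1,\dots,n\}$, balls are Euclidean, and $\vol$ is the Lebesgue measure. The control is $y\in S_y\subset\R^{n_y}$, the scenario is $\zeta\in\Omega\subset\R^{n_\zeta}$, and the state is $x\in\R^{n_x}$. The second-stage inequalities of~\cite{KGM} consist of constraints $G_j(y,\zeta,x)\ge0$ and of the inequalities defining a set $S_x$ of admissible states. We list them together as $g_1\ge 0,\dots,g_m\ge0$ and put
\[
g(y,\zeta,x):=\min_{j\in[m]}g_j(y,\zeta,x).
\]
Thus $g\ge0$ means that all inequalities hold, and $g\ge\delta$ means that they hold with margin $\delta$.

\begin{problem}[Two-stage ARO with equalities]\label{pr:aro}
Minimize $f(y)$ over all $y\in S_y$ whose violation set
\[
V(y):=\{\zeta\in\Omega:\ \text{no } x \text{ satisfies both } L(y,\zeta,x)=0 \text{ and } g(y,\zeta,x)\ge0\}
\]
is empty.
\end{problem}

\begin{assumption}[Regularity of the data]\label{as:basic}\leavevmode
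\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\Omega$ is compact and $\vol\Omega>0$.
\item $L$ is continuously differentiable and takes values in $\R^{n_x}$.
\item $f$ and $g_1,\dots,g_m$ are continuous, and hence so is $g$.
\end{enumerate}
\end{assumption}

These conditions hold in the setting of~\cite{KGM}. There $f$ and the $g_j$ are quadratic, and $\Omega$ is an ellipsoid with non-empty interior, given to the algorithm as a finite union of compact sets.

\section{Guarantees for piecewise affine approximations}\label{sec:Eq}

Let $J_y$, $J_\zeta$ and $J_x$ be the Jacobians of $L$ with respect to $y$, $\zeta$ and $x$.

\begin{definition}[The Implicit Decision Rules (IDR) condition~\cite{KGM}]
A pair $(\hat y,\hat\zeta)\in S_y\times\Omega$ satisfies the IDR condition if the equation $L(\hat y,\hat\zeta,x)=0$ has a regular root, that is, a root $x$ at which $J_x$ is non-singular.
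\end{definition}

For such a pair, let $\hat x=\hat x(\hat y,\hat\zeta)$ be the regular root that the algorithm uses. If there are several, the selection is arbitrary and need not be continuous. The associated affine rule is
\begin{equation}\label{eq:rule}
\hat p^{\hat y,\hat\zeta}(y,\zeta):=\hat x-J_x^{-1}\bigl(J_y(y-\hat y)+J_\zeta(\zeta-\hat\zeta)\bigr),
\end{equation}
with the Jacobians evaluated at $(\hat y,\hat\zeta,\hat x)$. The proof needs only that this rule is continuous and that $\hat p^{\hat y,\hat\zeta}(\hat y,\hat\zeta)=\hat x$. For $\delta>0$, the controls that are robust with margin $\delta$ form the set
\begin{equation}\label{eq:Sdelta}
S_y^\delta:=\bigl\{y\in S_y:\ \text{for all }\zeta\in\Omega,\ \text{IDR holds at }(y,\zeta)\text{ and } g(y,\zeta,\hat x(y,\zeta))\ge\delta\bigr\}.
\end{equation}
By definition, $V(y)=\emptyset$ for every $y\in S_y^\delta$.

\subsection{Guarantees for general problems}\label{subsec:general}

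The following is \cite[Algorithm~1]{KGM} in our notation. Its three stages are steps 1--7, step 8, and steps 9--10 of the original.

\begin{algo}[Piecewise affine approximation of Problem~\ref{pr:aro}]\label{alg:Taylor}
The input consists of compact sets $S_y^i\subseteq S_y$ with points $\hat y^i\in S_y^i$ for $i\in[M_y]$, and compact sets $\Omega^k$ with points $\hat\zeta^k\in\Omega^k$ for $k\in[M_\zeta]$, such that $\Omega=\bigcup_k\Omega^k$.
\begin{enumerate}
\item \emph{Approximation.} For each $i$ such that all pairs $(\hat y^i,\hat\zeta^k)$ satisfy the IDR condition, minimize $f$ over
\[
F^i:=\bigl\{y\in S_y^i:\ g\bigl(y,\zeta,\hat p^{\hat y^i,\hat\zeta^k}(y,\zeta)\bigr)\ge0\ \text{ for all } k\in[M_\zeta],\ \zeta\in\Omega^k\bigr\}.
\]
For every other $i$, put $F^i:=\emptyset$.
\item \emph{Selection.} If all $F^i$ are empty, return $\emptyset$. Otherwise let the candidate $y^*$ be a best one among the minimizers found.
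\item \emph{Final check.} Return $y^*$ if no $\hat\zeta^k$ lies in $V(y^*)$, and return $\emptyset$ otherwise.
\end{enumerate}
\end{algo}

Each $F^i$ is an intersection of the compact set $S_y^i$ with closed sets, so $f$ attains its minimum on every non-empty $F^i$.

\begin{theorem}[Approximation guarantees of Algorithm~\ref{alg:Taylor}]\label{thm:main}
Let Assumption~\ref{as:basic} hold and let $\delta>0$.

\smallskip\noindent\textbf{Bounds on infeasibility}
\begin{enumerate}[label=(\alph*)]
\item Let $\eps>0$ be arbitrary, and let each $\Omega^k$ lie in a ball of radius $\eps$. If the algorithm returns a control $y^*$, then $V(y^*)$ contains no ball of radius larger than $2\eps$. For every $\zeta\in\Omega\setminus V(y^*)$, some state satisfies all equalities and inequalities exactly.
\item Fix $\gamma\in(0,1)$ and a measurable set $\hat\Omega\subseteq\Omega$ with $\vol\hat\Omega\ge\gamma\vol\Omega$. Let $\hat\zeta^1,\dots,\hat\zeta^{M_\zeta}$ be independent and uniform on $\Omega$, where $M_\zeta\ge\log\delta/\log(1-\gamma)$. Then, outside an event of probability at most $\delta$, the final check rejects every candidate $y^*$ with $\hat\Omega\subseteq V(y^*)$.
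\end{enumerate}
\textbf{Recovery of robust solutions}
\begin{enumerate}[label=(\alph*),start=3]
\item For every $\bar y\in S_y^\delta$ there is a finite compact cover $(\Omega^k)$ of $\Omega$, with points $\hat\zeta^k\in\Omega^k$, that has the following property. Whenever $\hat y^1=\bar y$ and all $S_y^i$ are contained in $S_y^\delta$, the algorithm returns a control $y^*\in S_y^\delta$ with $f(y^*)\le f(\bar y)$. In particular, if $\bar y$ is optimal in $S_y^\delta$, then so is $y^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The center of any ball contained in $V(y^*)$ lies in some $\Omega^k$, and hence within distance $2\eps$ of $\hat\zeta^k$. The final check gives $\hat\zeta^k\notin V(y^*)$, so the radius of the ball is at most $2\eps$. The last sentence of (a) is the definition of $V(y^*)$.

\smallskip
(b) A candidate with $\hat\Omega\subseteq V(y^*)$ can pass only if every sample misses $\hat\Omega$. This event has probability at most $(1-\gamma)^{M_\zeta}\le\delta$.

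\smallskip
(c) For $\eta\in\Omega$, put
\[
C_\eta:=\bigl\{\zeta\in\Omega:\ g\bigl(\bar y,\zeta,\hat p^{\bar y,\eta}(\bar y,\zeta)\bigr)\ge0\bigr\}.
\]
The function of $\zeta$ in this definition is continuous, and its value at $\zeta=\eta$ is $g(\bar y,\eta,\hat x(\bar y,\eta))\ge\delta>0$. So $C_\eta$ is a compact neighborhood of $\eta$ relative to $\Omega$, and finitely many sets $C_{\eta_1},\dots,C_{\eta_{M_\zeta}}$ cover the compact set $\Omega$. Take $\Omega^k:=C_{\eta_k}$ and $\hat\zeta^k:=\eta_k$. All pairs $(\bar y,\hat\zeta^k)$ satisfy the IDR condition, and $\bar y\in F^1$ by construction. Hence there is a candidate $y^*$, and $f(y^*)\le f(\bar y)$. It lies in some $S_y^i\subseteq S_y^\delta$, so $V(y^*)=\emptyset$ and $y^*$ passes the final check.
\end{proof}

Part (a) implies \cite[Theorem~2(a)]{KGM} for every $\delta$ and $\eps$, with $V(y^*)$ as the exceptional set. In part (c), the restriction of the search to subsets of $S_y^\delta$ is also made in the proof in~\cite{KGM}, where the subset must in addition be small. Here any compact set between $\{\bar y\}$ and $S_y^\delta$ can serve as $S_y^1$, and one cover of $\Omega$ works for all of them.

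\begin{remark}[Conventions]\label{rem:conv}
Theorem~\ref{thm:main} spells out three points that are implicit in the statement and proof in~\cite{KGM}. Section~\ref{subsec:conv} shows that the claims are false without them.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item In (b), the set $\hat\Omega$ is fixed before sampling. The candidate may depend on the samples.
\item An optimal element of $S_y^\delta$ can be returned only if one exists. If $S_y^\delta$ is non-empty but has no optimal element, (c) still gives values arbitrarily close to the infimum.
\item The margin in~\eqref{eq:Sdelta} is measured at the root supplied by the IDR condition. Two other natural readings are covered as well. If the margin is required only at \emph{some} regular root, let $\hat x$ select such a root whenever there is one. If it is required at \emph{every} root, one obtains a subset of $S_y^\delta$. Choosing the $S_y^i$ inside this subset puts $y^*$ in it too.
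\end{enumerate}
\end{remark}

\subsection{Guarantees for problems where $L$ is linear in the controls}\label{subsec:linear}

For equalities that are linear in $y$, \cite[Algorithm~2]{KGM} produces its candidate in a different way but ends with the same check. Its guarantees \cite[Corollary~2]{KGM} are obtained there by a further compactness argument, which is no longer needed.

\begin{corollary}
Parts (a) and (b) of Theorem~\ref{thm:main} hold for every procedure that ends with the final check. In particular, with the single piece $\Omega^1=\Omega$, part (a) holds with $\eps$ equal to the diameter of $\Omega$.
\end{corollary}

\begin{proof}
The proofs of (a) and (b) do not refer to how the candidate was found. The set $\Omega$ lies in the closed ball of radius $\eps$ around any of its points.
\end{proof}

\section{Examples with quadratic data}\label{sec:examples}

All examples satisfy the assumptions of~\cite{KGM}. We take $S_y=\Omega=[-1,1]$, $f(y)=y$ and $M_y=1$. The set $S_x$ is defined by $9-\|x\|^2\ge0$. Unless stated otherwise, this is the only inequality and $x$ is a scalar.

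\subsection{Sharpness of the feasibility guarantee}

\begin{example}[The final check is indispensable]\label{ex:check}
Let $L=x^2-y$ and $0<\eps<1/2$. Take $S_y^1=[-\eps,\eps]$, $\hat y^1=\eps$, and any finite cover of $\Omega$ by closed subintervals of length at most $2\eps$. Then $\hat x=\pm\sqrt\eps$, and the rule~\eqref{eq:rule} equals $(y+\eps)/(2\hat x)$. It vanishes at $y=-\eps$, so the candidate is $y^*=-\eps$. For this control the equation has no root anywhere on $\Omega$, which is a ball of radius $1>2\eps$. Without the final check, the conclusion of (a) would therefore fail for every $\eps<1/2$, whatever tolerance is allowed in the inequalities.
\end{example}

\begin{example}[The factor 2 cannot be reduced]\label{ex:sharp}
Let $L=x^2-\zeta^2+y$, fix $\theta\in(0,1)$, and put $\eps=1/(2N)$ for a positive integer $N$. Split $\Omega$ into $2N$ closed intervals of length $2\eps$, and let $\hat\zeta^k$ be the endpoint of $\Omega^k$ farther from $0$. Take $S_y^1=\{\hat y\}$ with $\hat y=(2\theta\eps)^2$. Since $|\hat\zeta^k|\ge2\eps$, the equation has regular roots at each $\hat\zeta^k$, and they satisfy $(1-\theta^2)(\hat\zeta^k)^2\le\hat x^2\le1$. For $\zeta\in\Omega^k$ and $N$ large,
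\[
\bigl|\hat p^{\hat y,\hat\zeta^k}(\hat y,\zeta)\bigr|
=\Bigl|\hat x+\frac{\hat\zeta^k}{\hat x}(\zeta-\hat\zeta^k)\Bigr|
\le1+\frac{2\eps}{\sqrt{1-\theta^2}}\le3 .
\]
So $\hat y\in F^1$, and $\hat y$ passes the final check. Yet the equation has no root for $|\zeta|<2\theta\eps$, and $\theta$ can be arbitrarily close to $1$.
\end{example}

\subsection{Necessity of the conventions}\label{subsec:conv}

The next three examples correspond to the three items of Remark~\ref{rem:conv}.

\begin{example}[The set $\hat\Omega$ cannot depend on the samples]\label{ex:sample}
Let $L=x-\zeta^2$, and add the inequality $\zeta^2-x-(\zeta-y)^2\ge0$. Then $V(y)=\Omega\setminus\{y\}$. For $\gamma=\delta=1/2$, one sample $\hat\zeta$ meets the bound in (b). Take $\Omega^1=\Omega$ and $S_y^1=S_y$. The rule~\eqref{eq:rule} equals $2\hat\zeta\zeta-\hat\zeta^2\in[-3,1]$, so
\[
F^1=\{y\in S_y:\ (\zeta-\hat\zeta)^2\ge(\zeta-y)^2\text{ for all }\zeta\in\Omega\}=\{\hat\zeta\}.
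\]
The candidate $y^*=\hat\zeta$ always passes the check, although $V(y^*)$ has full measure.
\end{example}

\begin{example}[An optimal control need not exist]
For $L=x^2-y$ and $\delta=1$, we have $S_y^\delta=(0,1]$. The objective has no minimum on this set.
\end{example}

\begin{example}[The margin must hold at the root that is used]
Let $x\in\R^2$ and $L=(x_2-x_1^2,\ x_2(x_1-2))$. For every $(y,\zeta)$ there are two roots. The root $(0,0)$ is singular and has margin $9$, while $(2,4)$ is regular and lies outside $S_x$. Thus every control satisfies the IDR condition at one root and the margin condition at the other. The rule~\eqref{eq:rule} is the constant $(2,4)$, so the algorithm returns $\emptyset$ on every input. The same failure occurs for the scalar equation $x(x-4)=0$, whose roots are both regular, if the root $4$ is selected.
\end{example}

\section{Conclusions and directions for future research}\label{sec:concl}

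The guarantees of \cite[Theorem~2]{KGM} rest on two features of the algorithm. The returned control has been tested against the exact constraints, and each approximate rule is continuous and exact at its expansion point. Theorem~\ref{thm:main} therefore remains valid if~\eqref{eq:rule} is replaced by any rule with these two properties, including the constant rule $\hat x$. We have not considered the separate results of~\cite{KGM} on solving the subproblems by alternating projections.

Since the theorem does not distinguish Taylor rules from constant ones, their advantage would have to appear in a quantitative result, such as a bound on the number of pieces in part (c). It would also be useful to have a version of (b) that bounds the measure of $V(y^*)$ for the sample-dependent output. By Example~\ref{ex:sample}, this requires more samples in general, or a final check on fresh ones.

\end{document}
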